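\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\HH}{\mathrm{H}}
\DeclareMathOperator\supp{supp}
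\DeclareMathOperator\gen{gen}
\DeclareMathOperator\Ad{Ad}

\begin{document}

\title{Group Cross-Correlations with Thin Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A filter that is only constrained to be equivariant under conjugation
  may be concentrated near a single group element for each input point.
  We ask how many such thin filters it takes
  to express an arbitrary equivariant integral transform
  on a homogeneous space.
  For connected Lie groups with compact stabilizers
  we determine exactly when one filter suffices.
  On a compact simply connected space
  this happens only for semidirect products,
  and in general the answer is given
  by alternating products of homomorphisms.
  Finitely many filters suffice
  iff the stabilizer strongly controls its fusion,
  which fails for the rotations of the $2$-sphere.
  Moreover,
  we compute the exact number
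  for every simply connected Riemannian symmetric space.
\end{abstract}

\section{Introduction}

A group convolutional layer in the sense of \citet{CW}
forms the cross-correlation of its input
with a \emph{filter} $\omega$ defined on a group $G$.
For inputs on a homogeneous space ${B = G/H}$,
\citet{KT} and \citet{CGW} require $\omega$ to be bi-equivariant,
so its support is a union of entire cosets of $H$.
\citet{Fluhr} showed that equivariance under conjugation is enough,
and he used this freedom to lift the kernel of an integral transform
to a filter that may occupy only a small part of each coset.
His construction takes as input
a continuous equivariant choice $\theta$
of a group element carrying one point of $B$ to another.
For large receptive fields it takes a family of local choices $\theta_i$
and it returns a sum of filters, one for each $\theta_i$.
The existence of these maps is left as a hypothesis.
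Here we ask when they exist and how many of them are needed.

We call the least number the \emph{genus} of the action.
In Section~\ref{sec:thin} we show for compact $H$
that it is also the least number of thin filters
any other construction could achieve,
and we characterize when it is finite.
Our main results are Theorem~\ref{thm:one},
which describes all actions of genus one
by connected Lie groups with compact stabilizers,
and Theorem~\ref{thm:symmetric},
which provides the genus
of every simply connected Riemannian symmetric space.
All values ${1, 2, \dots, \infty}$ occur.
Finally,
in Section~\ref{sec:noncompact} we drop the assumption on stabilizers
for faithful actions on compact simply connected spaces.
There a global $\theta$ exists iff $G$ is a semidirect product
of the stabilizer with a normal subgroup of ``translations'',
as it is for the Euclidean group.

The two requirements on $\theta$ have been studied separately.
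Continuous sections of ${G \rightarrow G/H}$ for compact connected groups,
with no equivariance imposed,
are the subject of \citet{Scheerer}
and they are central to the theory of compact loops \citep{NS}.
For instance, ${\SO(8) \rightarrow S^7}$ has such a section,
whereas its genus is $2$.
Our proofs do not rely on this theory.
Equivariance with no continuity imposed
amounts to the \emph{strong control of fusion}
studied by \citet{Griess} and \citet{Yu},
whose examples we use in Section~\ref{sec:symmetric}.
The genus itself is an instance of the equivariant sectional category
of \citet{CG}, which extends the genus of \citet{Schwarz}.
In machine learning,
\citet{DLS} found topological obstructions of a similar kind
for the different problem of canonicalizing inputs.

\section{Thin Filters}
\label{sec:thin}

The maps $\theta$ of \citet[Section 4.4]{Fluhr}
are continuous, take values in $G$, and are subject to the constraints
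\begin{equation}
  \label{eq:theta}
  \theta(c, c').c' = c
  \quad \text{and} \quad
  \theta(g.c, g.c') = g\,\theta(c, c')\,g^{-1}
\end{equation}
for all ${g \in G}$ and all $(c, c')$
in some $G$-invariant subset of ${B \times B}$.
In particular,
$\theta(c, c')$ commutes with any $g$ fixing both $c$ and $c'$.

Let us first see what this means for spheres.
For $\SO(4)$ acting on the unit quaternions $S^3$,
we may take $\theta(c, c')$ to be left multiplication by $cc'^{-1}$,
so one map suffices.
For $\mathrm{O}(3)$ acting on $S^2$
a global $\theta$ would trivialize the tangent bundle.
However,
with $\sigma_v$ the reflection along $v$,
we have the two maps
\begin{equation*}
  \theta_1(c, c') \coloneqq \sigma_{c - c'} \text{ for } c \neq c'
  \quad \text{and} \quad
  \theta_2(c, c') \coloneqq -\sigma_{c + c'} \text{ for } c \neq -c'.
\end{equation*}
For $\SO(3)$ acting on $S^2$,
the element $\theta(-c, c)$ would commute with all rotations about $c$
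and hence fix $c$.
So in this case no family of such maps covers ${S^2 \times S^2}$.

\subsection{Patches and the Genus}

Until the end of Section~\ref{sec:symmetric},
let $G$ be a Lie group with finitely many components
acting transitively on a manifold $B$,
let ${b \in B}$,
and suppose ${H \coloneqq G_b}$ is compact.
Let ${K \supseteq H}$ be a maximal compact subgroup of $G$.
We write $Z_G(A)$ for the centralizer of $A$ in $G$
and $G^0$ for the identity component.

\begin{definition}[Genus]
  A \emph{patch} is a $G$-invariant open subset ${R \subseteq B \times B}$
  together with a continuous map ${\theta \colon R \rightarrow G}$
  satisfying \eqref{eq:theta}.
  The \emph{genus} $\gen(G, H)$ is the least number of patches
  covering ${B \times B}$,
  or $\infty$ if there is no finite cover.
\end{definition}

Given a patch,
we set ${U \coloneqq \{g \in G \mid (g.b, b) \in R\}}$
and ${r(g) \coloneqq \theta(g.b, b)^{-1} g}$.
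Then ${U = HUH}$ is open
and ${r \colon U \rightarrow H}$ is a continuous map with
\begin{equation}
  \label{eq:r}
  r(hgh') = h\,r(g)\,h'
\end{equation}
for all ${g \in U}$ and ${h, h' \in H}$.
Conversely,
any such pair $(U, r)$ comes from the patch given by
${\theta(kg.b, k.b) \coloneqq kg\,r(g)^{-1}k^{-1}}$
for ${k \in G}$ and ${g \in U}$,
which is well-defined by \eqref{eq:r}.
So we refer to $(U, r)$ as a patch as well.
If ${g \in U}$ and if both $a$ and $gag^{-1}$ are in $H$,
then evaluating $r$ at ${ga = (gag^{-1})g}$ yields
\begin{equation}
  \label{eq:fusion}
  gag^{-1} = r(g)\,a\,r(g)^{-1}.
\end{equation}

\begin{lemma}
  \label{thm:reduction}
  We have ${\gen(G, H) = \gen(K, H)}$.
  Moreover, for a second pair $(G', H')$ we have
  \begin{equation*}
    \gen(G, H) \leq \gen(G \times G', H \times H')
    \leq \gen(G, H) \gen(G', H').
  \end{equation*}
\end{lemma}

\begin{proof}
  By \citep[Theorem XV.3.1]{Hochschild}
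  there is a submanifold ${D \subseteq G}$,
  diffeomorphic to a Euclidean space
  and invariant under conjugation by $K$,
  such that multiplication ${D \times K \rightarrow G}$
  is a diffeomorphism.
  The projection ${G \rightarrow K}$
  commutes with left and right multiplication by $K$.
  So patches can be pulled back from $K$ to $G$,
  and they can be restricted from $G$ to $K$.
  For the first inequality
  we restrict to ${G \times \{e\}}$ and project to $H$,
  and for the second we form products of patches.
\end{proof}

\subsection{Counting Thin Filters}

Let $\mu$ be a left Haar measure on $G$,
let $\bar{\mu}$ be its pushforward along ${g \mapsto g.b}$,
and let $\nu$ be the Haar probability measure on $H$.
Let $E$ and $F$ be $G$-equivariant real vector bundles over $B$.
By transitivity,
the filters and equivariant kernels of \citet{Fluhr}
are determined by their partial applications at $b$,
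and we identify them with these.
So a \emph{filter} is a continuous compactly supported map
${\omega \colon G \rightarrow \mathrm{Hom}(E_b, F_b)}$
and a \emph{kernel} is a continuous compactly supported family
of linear maps ${\kappa(c) \colon E_c \rightarrow F_b}$ for ${c \in B}$,
subject to
\begin{equation*}
  \omega\big(hgh^{-1}\big)(h.v) = h.\omega(g)(v)
  \quad \text{and} \quad
  \kappa(h.c)(h.v) = h.\kappa(c)(v)
\end{equation*}
for all ${h \in H}$.
The associated cross-correlation and integral transform
are the $G$-equivariant operators
sending a section $f$ of $E$ to the sections of $F$ whose values at $b$ are
\begin{equation*}
  \int_G \omega(g)\big(g^{-1}.f(g.b)\big) d\mu(g)
  \quad \text{and} \quad
  \int_B \kappa(c)(f(c)) d\bar{\mu}(c)
\end{equation*}
respectively.
Integrating over cosets first,
we see that they agree iff
\begin{equation}
  \label{eq:lift}
  \kappa(g.b)(v) = \int_H \omega(gh)\big((gh)^{-1}.v\big) d\nu(h)
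\end{equation}
for all ${g \in G}$ and ${v \in E_{g.b}}$,
see also \citep[Section 4.3]{Fluhr}.
In this case we say that $\omega$ \emph{lifts} $\kappa$.

We now realize $H$ as a group of orthogonal matrices
and we measure distances by the Frobenius norm.
Let ${\varepsilon_0 > 0}$ be small enough
for the nearest point projection $P$ onto $H$
to be well-defined and continuous
on all matrices at distance less than $\varepsilon_0$ from $H$.
Note that ${P(hxh') = hP(x)h'}$ for ${h, h' \in H}$.

\begin{definition}[Thin Filters]
  A filter $\omega$ is \emph{$\varepsilon$-thin}
  if for each ${g \in G}$
  the set ${\{h \in H \mid \omega(gh) \neq 0\}}$
  has diameter at most $\varepsilon$.
\end{definition}

\begin{theorem}
  \label{thm:thin}
  Let ${0 < \varepsilon < \varepsilon_0}$ and ${n \geq 1}$.
  Then ${\gen(G, H) \leq n}$
  iff every kernel between any two $G$-equivariant vector bundles over $B$
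  is lifted by a sum of $n$ filters that are $\varepsilon$-thin.
\end{theorem}

\begin{proof}
  The forward implication is the construction of
  \citet[Section 4.4.1]{Fluhr}.
  Let ${(U_1, r_1), \dots, (U_n, r_n)}$ be patches covering $G$.
  As ${H \backslash G / H}$ is metrizable,
  there is an $H$-bi-invariant partition of unity $\{\varphi_i\}$
  with ${\supp \varphi_i \subseteq U_i}$.
  Let ${\delta \colon H \rightarrow [0, \infty)}$
  be a continuous function of ${\|h - e\|}$ with integral $1$
  that vanishes for ${\|h - e\| \geq \varepsilon/2}$.
  Then
  \begin{equation*}
    \omega_i(g)(v) \coloneqq
    \varphi_i(g)\,\delta(r_i(g))\,\kappa(g.b)(g.v),
  \end{equation*}
  extended by zero, is an $\varepsilon$-thin filter by \eqref{eq:r}.
  The right-hand side of \eqref{eq:lift} for $\omega_i$ is
  ${\varphi_i(g)\kappa(g.b)(v)}$,
  so ${\sum_i \omega_i}$ lifts $\kappa$.

  For the converse
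  we take trivial line bundles
  and a kernel $\kappa$ that is positive on the compact set $K.b$.
  Suppose ${\omega_1 + \dots + \omega_n}$ lifts $\kappa$
  and each $\omega_i$ is $\varepsilon$-thin.
  Let $U_i$ be the set of all $g$
  such that $\omega_i$ does not vanish identically on $gH$.
  These sets are open and $H$-bi-invariant,
  and they cover $K$ by \eqref{eq:lift}.
  For ${g \in U_i}$ we form the matrix
  \begin{equation*}
    m_i(g) \coloneqq
    \frac{\int_H \big|\omega_i\big(gh^{-1}\big)\big|\, h \, d\nu(h)}
    {\int_H \big|\omega_i\big(gh^{-1}\big)\big| \, d\nu(h)}.
  \end{equation*}
  It depends continuously on $g$,
  and as an average over a subset of $H$ of diameter at most $\varepsilon$,
  it is within $\varepsilon$ of $H$.
  For ${k \in H}$ the substitution ${h \mapsto hk}$
  shows ${m_i(gk) = m_i(g)k}$.
  As ${\omega_i(kgh^{-1}) = \omega_i(gh^{-1}k)}$,
  the substitution ${h \mapsto kh}$ shows ${m_i(kg) = k\,m_i(g)}$.
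  Thus, the pairs ${(U_i, P \circ m_i)}$ are patches covering $K$
  and we conclude by Lemma~\ref{thm:reduction}.
\end{proof}

\begin{remark}
  Every kernel is lifted by the bi-equivariant filter
  ${\omega(g)(v) \coloneqq \kappa(g.b)(g.v)}$.
  What the genus obstructs is the concentration of continuous filters.
\end{remark}

\subsection{Finiteness of the Genus}

Following \citet{Griess} and \citet[Lemma 3.1]{Yu},
we say that $H$ \emph{strongly controls its fusion} in $G$
if for each ${g \in G}$ there is some ${h_g \in H}$ with
\begin{equation}
  \label{eq:scf}
  gag^{-1} = h_g a h_g^{-1}
  \quad \text{for all } a \in H \cap g^{-1}Hg.
\end{equation}

\begin{proposition}
  \label{thm:finite}
  The following are equivalent.
  \begin{enumerate}[(i)]
  \item The genus $\gen(G, H)$ is finite.
  \item Some family of patches covers ${B \times B}$.
  \item The subgroup $H$ strongly controls its fusion in $G$.
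  \end{enumerate}
\end{proposition}

\begin{proof}
  Clearly (i) implies (ii), and (ii) implies (iii) by \eqref{eq:fusion}.
  Now assume (iii) and let ${g \in G}$.
  If ${hgh' = g}$ with ${h, h' \in H}$, then
  \begin{equation*}
    h^{-1} = gh'g^{-1} \stackrel{\eqref{eq:scf}}{=} h_g h' h_g^{-1},
  \end{equation*}
  so ${h h_g h' = h_g}$.
  Hence ${hgh' \mapsto h h_g h'}$
  is a well-defined continuous map ${HgH \rightarrow H}$
  satisfying \eqref{eq:r}.
  As an orbit of the compact group ${H \times H}$,
  the double coset $HgH$ is an equivariant retract
  of an invariant tubular neighborhood.
  This yields a patch containing $g$.
  Finitely many such patches cover $K$,
  so (i) follows from Lemma~\ref{thm:reduction}.
\end{proof}

For a root $\beta$ of a compact connected Lie group,
we write $e^{\beta}$ for the corresponding character of the maximal torus
and $\phi_{\beta}$ for the corresponding homomorphism from $\SU(2)$.
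Its image commutes with $\ker e^{\beta}$.

\begin{corollary}
  \label{thm:euler}
  Suppose $G$ is connected, ${H \neq K}$,
  and $H$ contains a maximal torus $T$ of $K$.
  Then ${\gen(G, H) = \infty}$.
\end{corollary}

\begin{proof}
  Suppose we had \eqref{eq:scf}.
  Let $\beta$ be a root of $K$ that is not a root of $H^0$.
  Viewing $\SU(2)$ as the unit quaternions,
  we have ${t \coloneqq \phi_{\beta}(\mathbf{i}) \in T}$,
  while ${w \coloneqq \phi_{\beta}(\mathbf{j}) \notin T}$ normalizes $T$.
  As $h_w^{-1}w$ centralizes $T$, it lies in $T$, so ${w \in H}$.
  Now we pick $g$ in the image of $\phi_{\beta}$ with ${gtg^{-1} = w}$.
  Then $h_g$ centralizes $\ker e^{\beta}$
  and hence normalizes ${Z_H(\ker e^{\beta})^0 = T}$.
  This contradicts ${h_g t h_g^{-1} = w}$.
\end{proof}

By \citet{HS},
$H$ contains a maximal torus of $K$ iff ${\chi(K/H) \neq 0}$.
As $B$ is homotopy equivalent to $K/H$,
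the corollary applies to every non-contractible $B$
with non-zero Euler characteristic.
This includes the space ${\R^3 \times S^2}$ of positions and orientations
acted on by $\mathrm{SE}(3)$.

\section{Lifting with a Single Filter}
\label{sec:one}

In this section we characterize the pairs of genus one with $G$ connected.
By Lemma~\ref{thm:reduction} we may assume that $G$ is compact,
and we do so up to and including Theorem~\ref{thm:one}.
So we are looking for a continuous map ${r \colon G \rightarrow H}$
satisfying \eqref{eq:r}.
If ${G = N \rtimes H}$, then the projection to $H$ is such a map.
The following example shows that there are others.

\subsection{Example with Three Copies of \texorpdfstring{$\SU(2)$}{SU(2)}}
\label{sec:example}

Let ${Z \subset \SU(2)^3}$ consist of the triples of signs with product $1$,
let ${G \coloneqq \SU(2)^3 / Z}$,
and let ${H \cong \SU(2)}$ be the image of the diagonal.
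Then
\begin{equation*}
  r \colon G \rightarrow H, \,
  (x, y, z)Z \mapsto x y^{-1} z
\end{equation*}
is well-defined and satisfies \eqref{eq:r}.
On the other hand,
a non-trivial continuous homomorphism ${\SU(2)^3 \rightarrow \SU(2)}$
is a projection followed by an automorphism,
so it is non-trivial on $Z$.
Thus, $H$ has no normal complement.
Both properties persist
if we embed $H$ diagonally into ${G \times \SU(3)}$,
which makes the action faithful.

\subsection{Constraints from Centralizers}

Let ${S \subseteq T}$ be maximal tori of $H$ and $G$
with Lie algebras ${\fs \subseteq \ft}$,
and let ${\Lambda_H = \pi_1(S)}$ and ${\Lambda_G = \pi_1(T)}$
be the kernels of their exponential maps.
We view roots as real linear forms that are integral on these lattices
and coroots as elements of these lattices.
For a root $\beta$ of $G$ we write ${\bar{\beta} \coloneqq \beta|_{\fs}}$.

Let $\{\fg_i\}_{i \in I}$ and $\{\fh_j\}_{j \in J}$
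be the simple ideals of the Lie algebras $\fg$ and $\fh$,
with $I$ and $J$ disjoint.
We set ${\ft_i \coloneqq \ft \cap \fg_i}$
and ${\fs_j \coloneqq \fs \cap \fh_j}$,
and we write $x_i$ for the component of ${x \in \fg}$ in $\fg_i$.
Let $\langle \_, \_ \rangle_i$ be the invariant symmetric form on $\fg$
that factors through $\fg_i$
and gives its shortest coroots the square length $2$.
We define $\langle \_, \_ \rangle_j$ on $\fh$ in the same way.

Now suppose ${r \colon G \rightarrow H}$
is continuous and satisfies \eqref{eq:r}.
Then $r(e)$ is central in $H$,
so we may divide by it and assume ${r(e) = e}$.
Then $r$ is a retraction, so $H$ is connected.
By \eqref{eq:fusion} we have
\begin{equation}
  \label{eq:centralizers}
  r\big(Z_G(A)^0\big) \subseteq Z_H(A)^0
\end{equation}
for every subgroup ${A \subseteq H}$.
For ${A = S}$ we get ${r(T) \subseteq S}$.
The induced map on fundamental groups extends to a linear map
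\begin{equation*}
  \ell \colon \ft \rightarrow \fs
  \quad \text{with} \quad
  \ell(\Lambda_G) \subseteq \Lambda_H
  \quad \text{and} \quad
  \ell|_{\fs} = \mathrm{id}.
\end{equation*}
We will determine $\ell$ by applying \eqref{eq:centralizers}
to loops and to cohomology classes of degree three.

\begin{lemma}
  \label{thm:coroots}
  Let $\beta$ be a root of $G$ with ${\ell(\beta^{\vee}) \neq 0}$.
  Then there is a root ${\alpha \in \{\bar{\beta}, 2\bar{\beta}\}}$ of $H$
  and we have ${\ell(\beta^{\vee}) \in \Z\alpha^{\vee}}$.
\end{lemma}

\begin{proof}
  Let ${A \coloneqq S \cap \ker e^{\beta}}$.
  The loop $\beta^{\vee}$ factors through
  ${\phi_{\beta} \colon \SU(2) \rightarrow Z_G(A)^0}$.
  So by \eqref{eq:centralizers}
  the loop $\ell(\beta^{\vee})$ is null-homotopic in $Z_H(A)^0$,
  i.e. it lies in the coroot lattice of this group.
  The roots of $Z_H(A)^0$ are the roots of $H$ in $\Z\bar{\beta}$.
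  As ${\ell(\beta^{\vee}) \neq 0}$,
  there is exactly one pair $\pm\alpha$ of those,
  say with ${\alpha = k\bar{\beta}}$ and ${k > 0}$.
  Finally, $k$ divides ${k\bar{\beta}(\alpha^{\vee}) = 2}$.
\end{proof}

\begin{lemma}
  \label{thm:degree}
  For ${i \in I}$ and ${j \in J}$ there is a real number $d_{ij}$ with
  \begin{equation}
    \label{eq:adjoint}
    \langle \ell(x), y \rangle_j = d_{ij} \langle x, y \rangle_i
  \end{equation}
  for all ${x \in \ft_i}$ and ${y \in \fs}$,
  and with the following property.
  If ${d_{ij} \neq 0}$
  and if a subgroup ${A \subseteq H}$ has abelian centralizer in $\fh_j$,
  then it has abelian centralizer in $\fg_i$.
\end{lemma}

\begin{proof}
  Let ${G_i \supseteq T_i}$ be the connected subgroups
  with Lie algebras ${\fg_i \supseteq \ft_i}$.
  We use real Borel cohomology for the action of $S$ by conjugation.
  Recall that the Cartan $3$-form $\eta$
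  of an invariant symmetric form $\langle \_, \_ \rangle$
  is the bi-invariant form given by a fixed non-zero multiple of
  $\langle x, [x', x''] \rangle$,
  and that it has the equivariantly closed extension
  \begin{equation*}
    \hat{\eta}(y) \coloneqq
    \eta + \tfrac{1}{2}
    \big\langle g^{-1}dg + dg\,g^{-1}, y \big\rangle,
  \end{equation*}
  see for example \citep{AMM}.
  We obtain classes
  ${[\hat{\eta}_i] \in \HH^3_S(G_i)}$ and ${[\hat{\eta}_j] \in \HH^3_S(H)}$.
  As $\HH^1(G_i)$, $\HH^2(G_i)$, and $\HH^3(BS)$ vanish,
  the Serre spectral sequence shows that
  $\HH^3_S(G_i)$ injects into ${\HH^3(G_i) = \R[\eta_i]}$.
  Hence ${(r|_{G_i})^*[\hat{\eta}_j] = d_{ij}[\hat{\eta}_i]}$
  for some ${d_{ij} \in \R}$.
  On the tori $T_i$ and $S$
  the action is trivial and the Cartan forms vanish.
  So restricting to $T_i$ we get an equation in
  ${\HH^1(T_i) \otimes \HH^2(BS) = \ft_i^* \otimes \fs^*}$,
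  and this is \eqref{eq:adjoint}.

  Now suppose the centralizer of $A$ is abelian in $\fh_j$
  and non-abelian in $\fg_i$.
  Then $\eta_j$ vanishes on $Z_H(A)^0$
  and there is a non-trivial homomorphism
  ${\phi \colon \SU(2) \rightarrow G_i \cap Z_G(A)^0}$.
  Thus, we have
  \begin{equation*}
    d_{ij}\,\phi^*[\eta_i] = (r \circ \phi)^*[\eta_j]
    \stackrel{\eqref{eq:centralizers}}{=} 0.
  \end{equation*}
  As $\phi^*\eta_i$ is a volume form, we get ${d_{ij} = 0}$.
\end{proof}

Let ${I_j \coloneqq \{i \in I \mid d_{ij} \neq 0\}}$ and let ${i \in I_j}$.
We consider the projection ${\fh \rightarrow \fg_i}$.
It is non-zero by Lemma~\ref{thm:degree} for ${A = H}$.
By \eqref{eq:adjoint} it vanishes on a Cartan subalgebra
of the ideal complementary to $\fh_j$, and hence on this entire ideal.
So it embeds $\fh_j$ into $\fg_i$,
and the sets $I_j$ are pairwise disjoint.

By Lemma~\ref{thm:coroots} each $\ell(\ft_i)$ lies in ${\bigoplus_j \fs_j}$.
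So \eqref{eq:adjoint} shows
that ${\ell(\ft_i) \subseteq \fs_j}$ for ${i \in I_j}$
and that ${\ell(\ft_i) = 0}$ if $i$ is in none of the sets $I_j$.
For ${i \in I_j}$,
the restriction of $\langle \_, \_ \rangle_i$ to $\fh_j$
is $k_i \langle \_, \_ \rangle_j$,
where the positive integer $k_i$ is the Dynkin index of the embedding.
Setting ${n_i \coloneqq d_{ij} k_i}$ we obtain
\begin{equation}
  \label{eq:sum}
  \ell(y_i) = n_i y \text{ for all } y \in \fs_j
  \quad \text{and hence} \quad
  \sum_{i \in I_j} n_i = 1,
\end{equation}
as ${y = \sum_{i \in I} y_i}$ and ${\ell(y) = y}$.
Moreover, each $n_i$ is an integer,
since both the embedding and $\ell$ preserve coroot lattices,
the latter by Lemma~\ref{thm:coroots}.

\begin{lemma}
  \label{thm:proper}
  Let ${i \in I_j}$
  and suppose the embedding ${\fh_j \rightarrow \fg_i}$ is not surjective.
  Then one of the following holds.
  \begin{enumerate}[(i)]
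  \item
    The type of $\fh_j$ is $A_1$, the integer $n_i$ is even,
    and $\ell$ maps the coweight lattice of $\fg_i$
    into the coroot lattice of $\fh_j$.
  \item
    The type of $\fh_j$ is $G_2$ and $n_i$ is divisible by $3$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\beta$ be a root of $\fg_i$
  and let
  ${q_{\beta} \coloneqq
    \frac{1}{2}\langle \beta^{\vee}, \beta^{\vee} \rangle_i}$.
  For ${y \in \fs}$ we have
  \begin{equation}
    \label{eq:ellCoroot}
    \langle \ell(\beta^{\vee}), y \rangle_j
    \stackrel{\eqref{eq:adjoint}}{=}
    d_{ij}\, q_{\beta}\, \bar{\beta}(y).
  \end{equation}
  By Lemma~\ref{thm:degree} for ${A = S}$ we have ${\bar{\beta} \neq 0}$
  and so ${\ell(\beta^{\vee}) \neq 0}$.
  By Lemma~\ref{thm:coroots},
  every root of $\fg_i$ therefore restricts
  to a root of $\fh_j$ or to half of one.
  This is the setting of Appendix~\ref{sec:roots}.
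  As we do there,
  we write $m(\alpha)$ for the number of roots of $\fg_i$
  restricting to $\alpha$.

  Suppose $\fh_j$ is of type $A_1$ with roots $\pm\alpha$.
  By Lemma~\ref{thm:roots}.(i) the type of $\fg_i$ is $A_2$,
  with simple roots $\beta_1$ and $\beta_2$ restricting to $\alpha/2$
  and with ${(\alpha^{\vee})_i = \beta_1^{\vee} + \beta_2^{\vee}}$.
  By \eqref{eq:ellCoroot} and Lemma~\ref{thm:coroots} we have
  ${\ell(\beta_1^{\vee}) = \ell(\beta_2^{\vee}) = a\alpha^{\vee}}$
  for some ${a \in \Z}$.
  So ${n_i = 2a}$, and both fundamental coweights
  ${(2\beta_1^{\vee} + \beta_2^{\vee})/3}$ and
  ${(\beta_1^{\vee} + 2\beta_2^{\vee})/3}$
  are mapped to $a\alpha^{\vee}$.

  Suppose $\fh_j$ is of type $G_2$.
  Let $\alpha$ be a short root,
  let $\beta$ be a root of $\fg_i$ with ${\bar{\beta} = \alpha}$,
  and write ${\ell(\beta^{\vee}) = a\alpha^{\vee}}$ with ${a \in \Z}$.
  For ${y = \alpha^{\vee}}$ the equation \eqref{eq:ellCoroot}
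  reads ${6a = 2 d_{ij} q_{\beta}}$,
  so ${q_{\beta} n_i = 3 a k_i}$.
  As $\fg_i$ is not of type $G_2$,
  we have ${q_{\beta} \in \{1, 2\}}$, so $3$ divides $n_i$.

  It remains to exclude all other types.
  If $\fh_j$ is simply laced of rank at least two,
  this is done by Lemma~\ref{thm:roots}.(ii).
  Otherwise $\fh_j$ has orthogonal short roots $\alpha$ and $\alpha'$
  such that ${\alpha' \pm \alpha}$ are long roots.
  Let ${A \subseteq H}$ be generated
  by $\ker e^{\alpha}$ and the image of $\phi_{\alpha'}$,
  and let ${x \in \fh_j \otimes \C}$ be a root vector for $\alpha'$.
  A vector of ${\fh_j \otimes \C}$ fixed by $\ker e^{\alpha}$
  only has components of weights $0$ and $\pm\alpha$.
  If it also commutes with $x$, then the latter two vanish.
  So the centralizer of $A$ in $\fh_j$ is abelian,
  and by Lemma~\ref{thm:degree} so is its centralizer in $\fg_i$.
  In particular,
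  $A$ fixes no non-zero nilpotent element of ${\fg_i \otimes \C}$.

  Now let ${v \in \fg_i \otimes \C}$ have weight $\alpha$
  and suppose ${[x, v] = 0}$.
  For $\phi_{\alpha'}$ this is a highest weight vector
  of weight ${\alpha(\alpha'^{\vee}) = 0}$, so it is fixed by $A$.
  As it is nilpotent, we have ${v = 0}$.
  Thus, ${m(\alpha) \leq m(\alpha + \alpha')}$,
  and Lemma~\ref{thm:roots}.(ii) shows that the embedding is surjective,
  contrary to our assumption.
\end{proof}

\subsection{Alternating Products of Homomorphisms}

By a \emph{splitting} we mean
a Lie algebra homomorphism ${p \colon \fg \rightarrow \fh}$
that restricts to the identity on $\fh$.
As $p(\ft)$ commutes with ${p(\fs) = \fs}$,
we have ${p(\ft) \subseteq \fs}$.

\begin{theorem}[Actions of Genus One]
  \label{thm:one}
  Let $H$ be a closed subgroup of a compact connected Lie group $G$.
  Then ${\gen(G, H) = 1}$
  iff $H$ is connected
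  and there are splittings ${p_0, \dots, p_{2k}}$ for some ${k \geq 0}$ with
  \begin{equation}
    \label{eq:lattice}
    (p_0 - p_1 + p_2 - \dots + p_{2k})(\Lambda_G) \subseteq \Lambda_H.
  \end{equation}
  In this case,
  if ${P_s \colon \tilde{G} \rightarrow H}$
  integrates $p_s$ on the universal cover of $G$,
  then
  \begin{equation*}
    \tilde{r}(g) \coloneqq P_0(g) P_1(g)^{-1} P_2(g) \cdots P_{2k}(g)
  \end{equation*}
  descends to a map ${G \rightarrow H}$ satisfying \eqref{eq:r}.
\end{theorem}

\begin{proof}
  Suppose $H$ is connected and we have \eqref{eq:lattice}.
  Let ${h, h' \in H}$ have lifts $\tilde{h}, \tilde{h}'$
  in the connected subgroup of $\tilde{G}$ with Lie algebra $\fh$.
  Then ${P_s(\tilde{h} g \tilde{h}') = h P_s(g) h'}$ for all $s$.
  In the alternating product the inner factors cancel,
  so ${\tilde{r}(\tilde{h} g \tilde{h}') = h\,\tilde{r}(g)\,h'}$.
  Any $z$ in the kernel of ${\tilde{G} \rightarrow G}$
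  is of the form $\exp x$ with ${x \in \Lambda_G}$.
  As $P_s$ is surjective, $P_s(z)$ is central in $H$.
  Hence we have
  \begin{equation*}
    \tilde{r}(gz)
    = \tilde{r}(g) \exp\Big(\sum_s (-1)^s p_s(x)\Big)
    \stackrel{\eqref{eq:lattice}}{=} \tilde{r}(g),
  \end{equation*}
  so $\tilde{r}$ descends to $G$.

  Conversely, suppose ${\gen(G, H) = 1}$.
  We have seen that $H$ is connected, and we continue with the above notation.
  Let ${I'_j \subseteq I_j}$ consist of those $i$
  for which ${\fh_j \rightarrow \fg_i}$ is an isomorphism.
  This set is non-empty by \eqref{eq:sum} and Lemma~\ref{thm:proper},
  and we pick some ${i(j) \in I'_j}$.
  For ${i \in I'_j}$ let ${\rho_i \colon \fg \rightarrow \fh_j}$
  be the projection to $\fg_i$ followed by the inverse of this isomorphism.
  On $\fh$ the map $\rho_i$ is the projection to $\fh_j$,
  and by \eqref{eq:sum} we have
  ${\ell(x_i) = n_i \rho_i(x)}$ for ${x \in \ft}$.

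  Let ${\lambda \colon \fg \rightarrow \fh}$
  be the projection to the center of $\fg$ followed by $\ell$.
  By \eqref{eq:centralizers} for ${A = H}$
  it takes values in the center of $\fh$.
  For $y$ in the center of $\fh$,
  the difference ${y - \lambda(y) = \sum_i \ell(y_i)}$
  is central and lies in ${\bigoplus_j \fs_j}$, so it vanishes.
  Thus, the maps
  \begin{equation*}
    p \coloneqq \lambda + \sum_{j \in J} \rho_{i(j)}
    \quad \text{and} \quad
    p^i \coloneqq p + \rho_i - \rho_{i(j)} \text{ for } i \in I'_j
  \end{equation*}
  are splittings.
  We set
  \begin{equation*}
    \ell' \coloneqq p + \sum_{j \in J} \sum_{i \in I'_j} n_i (p^i - p).
  \end{equation*}
  This is an integer combination of splittings
  whose coefficients sum to $1$,
  so it can be written as an alternating sum as in \eqref{eq:lattice}.
  For ${x \in \Lambda_G}$ we have
  \begin{equation*}
    \ell(x) - \ell'(x) = \sum_{j \in J} u_j,
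    \quad \text{where} \quad
    u_j \coloneqq
    \sum_{i \in I_j \setminus I'_j}
    \big(\ell(x_i) - n_i \rho_{i(j)}(x)\big) \in \fs_j.
  \end{equation*}
  As ${\ell(x) \in \Lambda_H}$,
  it suffices to show that each $u_j$ is in the coroot lattice of $\fh_j$.
  Note that all $x_i$ and all $\rho_i(x)$ are coweights.
  By Lemma~\ref{thm:proper} we have ${u_j = 0}$
  unless $\fh_j$ is of type $A_1$ or $G_2$.
  For $A_1$ the claim follows from Lemma~\ref{thm:proper}.(i),
  as twice a coweight is in the coroot lattice.
  For $G_2$ we note that the components
  of both $\ell(x)$ and $\ell'(x)$ in $\fs_j$ are coweights,
  and that the coweight and coroot lattices of $G_2$ coincide.
\end{proof}

We now allow $G$ to be non-compact again.

\begin{corollary}
  \label{thm:semidirect}
  Suppose $G$ is connected and $B$ is simply connected.
  Then ${\gen(G, H) = 1}$
  iff ${K = N \rtimes H}$ for a closed normal subgroup $N$ of $K$.
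\end{corollary}

\begin{proof}
  By Lemma~\ref{thm:reduction}
  and as $B$ is homotopy equivalent to $K/H$,
  we may assume ${G = K}$.
  We noted already that the condition is sufficient.
  If the genus is one,
  then Theorem~\ref{thm:one} provides a splitting.
  Its kernel is an ideal complementary to $\fh$.
  The corresponding connected normal subgroup $N$ has open orbits in $B$,
  so it acts transitively with discrete stabilizers.
  Then ${N \rightarrow B}$ is a covering and hence a diffeomorphism.
  So $N$ is compact and ${G = N \rtimes H}$.
\end{proof}

By the example of Section~\ref{sec:example},
simple connectivity cannot be omitted here, even for faithful actions.

\section{Symmetric Spaces}
\label{sec:symmetric}

Now let $B$ be a simply connected Riemannian symmetric space
and let $G$ be the identity component of its isometry group.
Then $(G, H)$ is the product of the corresponding pairs
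for the de Rham factors of $B$.
We refer to \citep[Chapters VII and X]{Helgason}
for the structure theory and the classification used below.

We say that the following irreducible spaces are \emph{special}.
Here ${\fg = \fh \oplus \mathfrak{p}}$ is the Cartan decomposition,
${\fa \subseteq \mathfrak{p}}$ is maximal abelian,
and ${M \coloneqq Z_H(\fa)}$.
\begin{center}
  \begin{tabular}{llll}
    $B$ & $G$ & rank & $M$ \\
    \hline
    $\SU(n)/\SO(n)$, ${n \geq 3}$ odd & $\SU(n)$ & ${n-1}$ &
      diagonal of $\SO(n)$ \\
    $\SU(2n)/\Sp(n)$, ${n \geq 3}$ & $\SU(2n)/\{\pm 1\}$ & ${n-1}$ &
      $\Sp(1)^n/\{\pm 1\}$ \\
    $S^{2n+1}$, ${n \geq 2}$ & $\SO(2n+2)$ & $1$ & $\SO(2n)$ \\
    $E_6/F_4$ & $E_6$ & $2$ & $\mathrm{Spin}(8)$
  \end{tabular}
\end{center}
In each case $Z_H(M)$ is a finite subgroup of $M$.
Indeed,
in the first row $M$ is its own centralizer,
and in the other rows $M$ is semisimple
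and contains a maximal torus of $H$.

By \citet{Griess} and \citet[Theorem 3.2]{Yu},
each of the subgroups
${\SO(2n+1) \subset \SU(2n+1)}$,
${\Sp(n) \subset \SU(2n)}$,
${\mathrm{Spin}(2n+1) \subset \mathrm{Spin}(2n+2)}$,
and ${F_4 \subset E_6}$
strongly controls its fusion.
Condition \eqref{eq:scf} passes to products
and to quotients by central subgroups contained in $H$.
So it holds for any product of special spaces.

For a special space of rank $n$,
let ${\alpha_1, \dots, \alpha_n}$ be the simple restricted roots
and let $\alpha_0$ be the highest one.
Each positive restricted root $\alpha$
comes with a non-zero subspace ${\fh_{\alpha} \subseteq \fh}$
on which ${(\operatorname{ad} X)^2 = -\alpha(X)^2}$ for all ${X \in \fa}$.
Hence we have
\begin{equation}
  \label{eq:cos}
  \Ad(\exp X)|_{\fh_{\alpha}} = \cos \alpha(X) \cdot \mathrm{id}
  \quad \text{whenever } \alpha(X) \in \pi\Z.
\end{equation}
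The subspaces $\fa$ and ${\fh_{\alpha_1}, \dots, \fh_{\alpha_n}}$
generate the simple Lie algebra $\fg$,
since after complexification they generate
the restricted root spaces of all $\pm\alpha_k$.
As $B$ is simply connected, the simplex
\begin{equation*}
  Q \coloneqq
  \{X \in \fa \mid
  \alpha_1(X) \geq 0, \dots, \alpha_n(X) \geq 0,\, \alpha_0(X) \leq \pi\}
\end{equation*}
is mapped homeomorphically onto ${H \backslash G / H}$ by the exponential map
\citep[Theorem VII.8.6]{Helgason}.
For a product ${B = \prod_s B_s}$ of special spaces we set
${Q \coloneqq \prod_s Q_s}$ and ${M \coloneqq \prod_s M_s}$.

\begin{lemma}
  \label{thm:facet}
  Let $(U, r)$ be a patch for a product of special spaces
  and let $V$ be a connected component of ${\{X \in Q \mid \exp X \in U\}}$.
  Then for each $s$ the projection of $V$ to $Q_s$
  is disjoint from some facet of $Q_s$.
\end{lemma}

\begin{proof}
  For ${X \in V}$ the element $\exp X$ centralizes $M$,
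  and by \eqref{eq:fusion} so does $r(\exp X)$.
  As $Z_H(M)$ is a finite subgroup of $M$,
  the map ${X \mapsto r(\exp X)}$ has a constant value ${m \in M}$ on $V$.
  If ${\alpha(X) \in \pi\Z}$ for some ${X \in V}$,
  then applying \eqref{eq:fusion}
  to the one-parameter subgroups tangent to $\fh_{\alpha}$ yields
  \begin{equation*}
    \Ad(m)|_{\fh_{\alpha}}
    \stackrel{\eqref{eq:fusion}}{=}
    \Ad(\exp X)|_{\fh_{\alpha}}
    \stackrel{\eqref{eq:cos}}{=}
    \cos \alpha(X) \cdot \mathrm{id}.
  \end{equation*}
  Now suppose the projection of $V$ meets all facets of $Q_s$.
  Then on the factor $s$ the automorphism $\Ad(m)$
  fixes $\fa$ and ${\fh_{\alpha_1}, \dots, \fh_{\alpha_n}}$ pointwise,
  so it is the identity.
  But it acts by $-1$ on $\fh_{\alpha_0}$, which is a contradiction.
\end{proof}

\begin{theorem}[Genus of Symmetric Spaces]
  \label{thm:symmetric}
  Let $B$ be a simply connected Riemannian symmetric space
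  and let $G$ be the identity component of its isometry group.
  If each compact irreducible factor of $B$ is a Lie group or special,
  then
  \begin{equation*}
    \gen(G, H) = 1 + \sum_{\text{special factors } B_s}
    \operatorname{rank} B_s.
  \end{equation*}
  Otherwise we have ${\gen(G, H) = \infty}$.
\end{theorem}

\begin{proof}
  For a Euclidean factor or a factor of non-compact type we have ${H = K}$.
  For a compact simple Lie group
  the left translations form a normal complement to $H$.
  So these factors have genus one
  and by Lemma~\ref{thm:reduction} we may discard them.

  For the last claim it suffices, by the same lemma,
  to consider a compact irreducible $B$
  that is neither a group nor special.
  If $H$ has full rank, then Corollary~\ref{thm:euler} applies.
  Otherwise the defining involution is outer
  and by Cartan's classification
  the pair $(\fg, \fh)$ has one of the types
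  \begin{equation*}
    (A_{2n-1}, D_n) \text{ with } n \geq 2, \quad
    (D_{p+q+1}, B_p \times B_q) \text{ with } p, q \geq 1, \quad
    (E_6, C_4).
  \end{equation*}
  An outer involution is conjugate to ${\sigma \circ \Ad(t)}$,
  where $\sigma$ is a diagram automorphism
  and $t$ lies in a maximal torus $S$ of the fixed group of $\sigma$,
  and then $S$ is a maximal torus of $H$ as well
  \citep[Section X.5]{Helgason}.
  The fixed algebra of $\sigma$
  has type $C_n$, $B_{p+q}$, or $F_4$ respectively.
  In each case its Weyl group is larger than that of $H$.
  So $G$ induces an automorphism of $S$ that is not induced by $H$,
  and the genus is infinite by Proposition~\ref{thm:finite}.

  Finally, let $B$ be a product of special spaces
  and let ${n \coloneqq \dim Q}$ be the sum of their ranks.
  By Proposition~\ref{thm:finite} there is a cover by patches,
  which we view as an open cover of ${Q \cong H \backslash G / H}$.
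  We refine it as in Lemma~\ref{thm:covers}.(i).
  As a union of pairwise disjoint patches is a patch,
  we get ${\gen(G, H) \leq n + 1}$.
  The reverse inequality follows from
  Lemmas \ref{thm:facet} and \ref{thm:covers}.(ii).
\end{proof}

In view of Theorem~\ref{thm:thin},
it takes one thin filter on hyperbolic space,
two on $S^5$, three on $E_6/F_4$, and $n$ on $\SU(2n)/\Sp(n)$.
For a general homogeneous space our results decide
whether the genus is one and whether it is finite,
but we do not determine its exact value.

\section{Non-Compact Stabilizers}
\label{sec:noncompact}

The constraints \eqref{eq:theta} make sense for any action,
and non-compact stabilizers are a main motivation of \citet{Fluhr}.
In this section we show that on compact simply connected spaces
they lead to no further kinds of examples with a global $\theta$.

\begin{theorem}
  Let a connected Lie group $G$ act faithfully and transitively
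  on a compact simply connected manifold $B$.
  Then there is a continuous map ${\theta \colon B \times B \rightarrow G}$
  satisfying \eqref{eq:theta}
  iff some closed normal subgroup of $G$ acts simply transitively on $B$.
\end{theorem}

\begin{proof}
  Given such a subgroup,
  we let $\theta(c, c')$ be its unique element carrying $c'$ to $c$.

  Conversely, suppose we have $\theta$.
  Replacing it by ${\theta(c, c')\theta(c', c')^{-1}}$,
  we may assume that its image $\Theta$ contains $e$.
  Then the subgroup $N$ generated by $\Theta$
  is path-connected, normal, and transitive on $B$.
  By \citet{Yamabe},
  a path-connected subgroup of a Lie group is an immersed Lie subgroup.
  We endow $N$ with its Lie group topology,
  in which $\theta$ remains continuous, as $N$ is a leaf of a foliation.
  By Baire's theorem some power of ${\Theta \cup \Theta^{-1}}$
  is a neighborhood of $e$ in $N$,
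  and it is compact and invariant under conjugation.
  By \citet{Iwasawa},
  a connected group with such a neighborhood
  has a relatively compact commutator subgroup.
  Its closure ${C \subseteq N}$ is connected and normal in $G$.
  The quotient $N / CN_b$ is a compact connected abelian Lie group,
  and it is simply connected,
  as $B$ fibers over it with connected fibers.
  So it is trivial and $C$ is transitive on $B$.

  As $G$ is connected,
  it acts on the compact group $C$ by inner automorphisms,
  so ${G = C\,Z_G(C)}$.
  Moreover,
  the diffeomorphisms of $B$ commuting with $C$ form a compact group,
  namely the normalizer of $C_b$ in $C$ modulo $C_b$.
  Thus, $G$ preserves a Riemannian metric on $B$.
  Let $\bar{G}$ be the closure of $G$ in the compact group of isometries.
  By continuity we have \eqref{eq:theta} for all ${g \in \bar{G}}$.
  So by Corollary~\ref{thm:semidirect}
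  there is a closed normal subgroup ${L \subseteq \bar{G}}$
  acting simply transitively.
  Being compact and simply connected, $L$ is semisimple.
  As a connected Lie subgroup and its closure
  have the same derived algebra, we obtain
  \begin{equation*}
    \mathfrak{l} = [\mathfrak{l}, \mathfrak{l}]
    \subseteq [\bar{\fg}, \bar{\fg}] = [\fg, \fg]
  \end{equation*}
  and hence ${L \subseteq G}$.
\end{proof}

\appendix

\section{Subalgebras with Proportional Roots}
\label{sec:roots}

Let ${\fh \subseteq \fg}$ be complex simple Lie algebras
with Cartan subalgebras ${\fs \subseteq \ft}$
and root systems $\Psi$ and $\Phi$ respectively.
We assume that the restriction $\bar{\beta}$ of each ${\beta \in \Phi}$
lies in ${\Psi \cup \frac{1}{2}\Psi}$.
For ${\alpha \in \Psi}$ let $m(\alpha)$
be the number of ${\beta \in \Phi}$ with ${\bar{\beta} = \alpha}$.
As a weight multiplicity of the $\fh$-module $\fg$,
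it only depends on the length of $\alpha$.

\begin{lemma}
  \label{thm:roots}
  Under these assumptions we have the following.
  \begin{enumerate}[(i)]
  \item
    If ${\Psi = \{\pm\alpha\}}$ and ${\fh \neq \fg}$,
    then $\Phi$ is of type $A_2$
    and it has simple roots with
    ${\bar{\beta}_1 = \bar{\beta}_2 = \alpha/2}$
    and ${\alpha^{\vee} = \beta_1^{\vee} + \beta_2^{\vee}}$.
  \item
    Suppose $\Psi$ has rank at least two.
    If $\Psi$ is simply laced,
    or if ${m(\alpha) \leq m(\alpha')}$
    for $\alpha$ short and $\alpha'$ long,
    then ${\fh = \fg}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let ${\alpha_1, \dots, \alpha_n}$ be simple roots of $\Psi$.
  We declare ${\beta \in \Phi}$ to be positive if $\bar{\beta}$ is,
  and we let $\Pi$ be the resulting set of simple roots.
  Let ${\Phi_k \coloneqq \{\beta \in \Phi \mid \bar{\beta} \in \R\alpha_k\}}$.
  As $\alpha_k$ spans an extremal ray of the positive cone,
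  $\Phi_k$ is a root system with base ${\Pi_k \coloneqq \Pi \cap \Phi_k}$.
  The corresponding semisimple subalgebra of $\fg$
  contains the copy of $\mathfrak{sl}_2$ belonging to $\alpha_k$.

  Each positive root of $\Phi_k$ takes the value $1$ or $2$
  on $\alpha_k^{\vee}$, so it has height at most two.
  Hence each irreducible component of $\Phi_k$ is of type $A_1$ or $A_2$.
  In a component of type $A_2$ both simple roots take the value $1$.
  To a component of type $A_1$
  our $\mathfrak{sl}_2$ projects non-trivially and hence isomorphically,
  so its simple root takes the value $2$.
  Thus, $m(\alpha_k)$ is the number of components of $\Phi_k$ and
  \begin{equation}
    \label{eq:corootSum}
    \alpha_k^{\vee} = \sum_{\beta \in \Pi_k} \beta^{\vee}.
  \end{equation}
  For ${n = 1}$ we have ${\Phi = \Phi_1}$, which proves (i).

  For (ii) we first note that ${\Pi = \bigcup_k \Pi_k}$.
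  Indeed, any other ${\gamma \in \Pi}$ would have
  ${\bar{\gamma}(\alpha_k^{\vee}) \leq 0}$ for all $k$
  by \eqref{eq:corootSum},
  which is impossible for a positive multiple of a positive root.
  If $\alpha_k$ and $\alpha_l$ are orthogonal,
  then \eqref{eq:corootSum} shows that the Dynkin diagram of $\Phi$
  has no edges between $\Pi_k$ and $\Pi_l$.

  Now let $\alpha_k$ and $\alpha_l$ be adjacent,
  with $\alpha_l$ not longer than $\alpha_k$,
  so ${\alpha_l(\alpha_k^{\vee}) = -1}$.
  For ${\gamma \in \Pi_l}$ the number $\bar{\gamma}(\alpha_k^{\vee})$
  is an integer, hence ${\bar{\gamma} = \alpha_l}$.
  So all components of $\Phi_l$ are of type $A_1$,
  and by \eqref{eq:corootSum} each ${\gamma \in \Pi_l}$
  has exactly one neighbor in $\Pi_k$.
  Each ${\beta \in \Pi_k}$ has at least one neighbor in $\Pi_l$,
  since ${\bar{\beta}(\alpha_l^{\vee}) < 0}$.
  Using our hypothesis in the last step, we obtain
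  \begin{equation*}
    m(\alpha_l) = |\Pi_l| \geq |\Pi_k| \geq m(\alpha_k) \geq m(\alpha_l).
  \end{equation*}
  So we have equality throughout.
  This means that there are no edges within $\Pi_k$ or $\Pi_l$
  and that the edges between them form a perfect matching.

  As a result,
  the graph underlying the Dynkin diagram of $\Phi$
  is a covering of that of $\Psi$.
  The former is connected and the latter is a tree,
  so each $\Pi_k$ consists of a single root $\beta_k$.
  Then ${\bar{\beta}_k = \alpha_k}$ and ${\beta_k^{\vee} = \alpha_k^{\vee}}$,
  so the two Cartan matrices agree and ${\dim \fh = \dim \fg}$.
\end{proof}

\section{Covers of Products of Simplices}

Let ${Q = \prod_s Q_s}$ be a finite product of simplices
of dimensions ${n_s \geq 1}$ and let ${n \coloneqq \sum_s n_s}$.
The second part of the following lemma combines
the covering theorems of Lebesgue
and of Knaster, Kuratowski, and Mazurkiewicz.
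We prove it by the toric method of \citet{Karasev}.

\begin{lemma}
  \label{thm:covers}
  For open covers of $Q$ we have the following.
  \begin{enumerate}[(i)]
  \item
    Any open cover has a refinement consisting of ${n + 1}$ families
    of pairwise disjoint open sets.
  \item
    Let ${V_1, \dots, V_k}$ be an open cover
    such that the projection of any connected component of any $V_i$
    to any $Q_s$ is disjoint from some facet of $Q_s$.
    Then ${k \geq n + 1}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (i) we take a sufficiently fine triangulation of $Q$.
  For ${d = 0, \dots, n}$ we let the $d$-th family consist of the open stars,
  in the barycentric subdivision,
  of the barycenters of all $d$-simplices.

  For (ii) let ${Y \coloneqq \prod_s \C P^{n_s}}$
  and let ${f \colon Y \rightarrow Q}$ be given in each factor
  by the barycentric coordinates ${|z_a|^2 / \|z\|^2}$.
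  Let ${u_s \in \HH^2(Y; \R)}$ be the hyperplane class of the factor $s$
  and let ${u \coloneqq \sum_s u_s}$, so ${u^n \neq 0}$.
  The preimage of a facet of $Q_s$ in $\C P^{n_s}$ is a hyperplane,
  whose complement is contractible.
  So each $u_s$ vanishes on the preimage of each component of $V_i$.
  As these components are open and disjoint,
  $u$ vanishes on $f^{-1}(V_i)$.
  These $k$ open sets cover $Y$,
  so we have ${u^k = 0}$ and hence ${k > n}$.
\end{proof}

\end{document}
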